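# Advantage as Reward: A Short Proof of the Fitted Replay Value Bound via Reward Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Replay-based actor–critic methods learn from advantage labels produced by older policies. Peng, Gordon, and Brantley (2026) bound the resulting value gap for their algorithm, Regularized Dual Averaging Actor Critic (RDA2C), by combining the performance difference lemma with a three-layer analysis. This work gives a direct proof that treats the advantage of the current policy as the reward. Recent policies earn almost nothing under this reward, so their advantages are close to the reward itself, and what remains is a contextual bandit estimate. The proof rests on one telescoping identity, convexity of negative entropy, and one Cauchy–Schwarz inequality. It needs no Bellman contraction argument and no cited lemma. It recovers the full theorem under the original assumptions and lowers the coverage factor from $2\sqrt{C_{\mathrm{cov}}}$ to $\sqrt{2C_{\mathrm{cov}}}$.

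## 1 Introduction

A replay buffer lets an agent keep learning from data after the policy that collected them has been replaced (Mnih et al., 2015). Dual averaging is a natural way to use such data, since it chooses each iterate from averaged past feedback (Nesterov, 2009; Xiao, 2010). RDA2C (Peng et al., 2026) combines the two. It regresses a score on a sliding window of advantage labels and plays the softmax of that score.

The main theorem of Peng et al. bounds the average regularized value gap of this actor by a stabilizer term, a staleness term, and a coverage-weighted regression error. Their proof, the only earlier one we know, analyzes the dynamics twice. The performance difference lemma compares the current policy with the comparator, and a separate Bellman contraction argument compares successive learned policies. The regression error then passes through statewise norms before reaching the replay distribution.

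We analyze the dynamics once. Both comparisons ask what another policy earns when it is paid the advantage of the current policy, a viewpoint we call *advantage as reward*. This change of reward is classical (Ng et al., 1999; Kakade and Langford, 2002). Our contribution is to show that it is the only fact about the dynamics that the theorem needs.

- **One identity for old policies and the comparator.** A single telescoping sum controls both staleness and the value gap.
- **One signed measure for all error terms.** We integrate against the difference between the comparator and the current policy. One Cauchy–Schwarz inequality then transfers the regression error, with a better constant.

## 2 Preliminaries

Let $(\mathcal S,\mathcal A,P,r,\rho_0,\gamma)$ be a Markov decision process with finite $\mathcal A$, rewards $|r|\le R_{\max}$, and $\gamma\in[0,1)$. Policies are stationary. We write
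$$
(Pu)(s,a)=\mathbb E_{s'\sim P(\cdot\mid s,a)}[u(s')],\qquad
\langle\pi,f\rangle(s)=\sum_a\pi(a\mid s)f(s,a).
$$
The value of $\pi$ is $V^\pi(s)=\mathbb E_\pi[\sum_{n\ge0}\gamma^nr(s_n,a_n)\mid s_0=s]$, and its return is $J(\pi)=\mathbb E_{s\sim\rho_0}[V^\pi(s)]$. Set $Q^\pi=r+\gamma PV^\pi$ and $A^\pi=Q^\pi-V^\pi$. These definitions give
$$
\langle\pi,Q^\pi\rangle=V^\pi,\qquad \langle\pi,A^\pi\rangle=0,\qquad |Q^\pi|\le \frac{R_{\max}}{1-\gamma}.
$$

The visitation distribution is $d^\pi(s)=(1-\gamma)\sum_{n\ge0}\gamma^n\mathbb P_\pi(s_n=s)$ with $s_0\sim\rho_0$. The occupancy is $\mu^\pi(s,a)=d^\pi(s)\pi(a\mid s)$, and $\|f\|_{2,\mu}^2=\sum_{s,a}\mu f^2$. If $\mathcal S$ is uncountable, sums over states are integrals against a common dominating measure, and statements about densities hold almost everywhere.

The negative entropy $\varphi(p)=\sum_ap(a)\ln p(a)$ is convex and takes values in $[-\ln|\mathcal A|,0]$. For a state distribution $d$, we write $\varphi_d(\pi)=\mathbb E_{s\sim d}[\varphi(\pi(\cdot\mid s))]$.

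## 3 Background

The setting and assumptions in this section are those of Peng et al. (2026). We shorten their $\pi_{\theta_t}$ to $\pi_t$ and write $\bar\mu_t$ for their window marginal $\mu_t$.

### 3.1 The fitted replay actor

Starting from a policy $\pi_1$, RDA2C obtains the policy of round $t\ge2$ from a fitted score $Z_{\theta_{t-1}}:\mathcal S\times\mathcal A\to\mathbb R$:
$$
\pi_t(\cdot\mid s)=\operatorname{softmax}\!\big(Z_{\theta_{t-1}}(s,\cdot)/\alpha_{t-1}\big),\qquad
\alpha_{t-1}=\lambda+\frac{\beta}{t-1},\quad\lambda>0,\ \beta\ge0. \tag{1}
$$
For $\zeta\in(0,1)$, the replay window is $\mathcal W_t=\{t-W_t,\dots,t-1\}$ with $W_t=\lfloor t^\zeta\rfloor\ge1$. The replay marginal and the regression target for exact advantage labels are
$$
\bar\mu_t=\frac1{W_t}\sum_{k\in\mathcal W_t}\mu^{\pi_k},\qquad
Z_t^A(s,a)=\frac{\sum_{k\in\mathcal W_t}\mu^{\pi_k}(s,a)A^{\pi_k}(s,a)}{\sum_{k\in\mathcal W_t}\mu^{\pi_k}(s,a)}. \tag{2}
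$$
We use $Z_t^A$ only where $\bar\mu_t>0$. For a comparator $\pi^\star$ and a horizon $T\ge2$, the coverage coefficient is
$$
C_{\mathrm{cov}}=\max_{2\le t\le T}\ \operatorname*{ess\,sup}_{s,a}\frac{d^{\pi^\star}(s)}{\bar\mu_t(s,a)},
$$
where $0/0=0$ and $c/0=\infty$ for $c>0$.

### 3.2 Stability and replay errors

**Assumption 3.1 (Path stability).** For every $k\ge1$,
$$\sup_s\|\pi_{k+1}(\cdot\mid s)-\pi_k(\cdot\mid s)\|_1\le C_\pi/k.$$

Let $\widehat Z_t$ be the target (2) formed from critic labels, and let $\widetilde Z_t$ be its finite-buffer version. They enter only through the next assumption.

**Assumption 3.2 (Replay errors).** For all $t,T\ge2$,
$$
\begin{aligned}
\frac1{T-1}\sum_{k=2}^T\|Z_{\theta_{k-1}}-\widetilde Z_k\|_{2,\bar\mu_k}&\le\bar\epsilon_{\mathrm{fit}} &&\text{(fitting error)},\\
\|\widetilde Z_t-\widehat Z_t\|_{2,\bar\mu_t}&\le C_{\mathrm{var}}\,t^{-\zeta/2} &&\text{(finite buffer)},\\
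\frac1{T-1}\sum_{k=2}^T\|\widehat Z_k-Z_k^A\|_{2,\bar\mu_k}&\le\epsilon_0 &&\text{(critic bias)}.
\end{aligned}
$$

## 4 Advantage as Reward

### 4.1 Reducing a round to a bandit problem

Replacing $r$ by $A^{\pi_t}$ lowers the value function of every policy by the same function $V^{\pi_t}$, so it preserves value gaps and advantages. Under the new reward, $\pi_t$ earns zero in expectation at every state. A policy in the window is close to $\pi_t$, so its values are nearly zero and its advantage nearly equals the one-step reward.

The replay regression is therefore fitting the one-step reward, up to a small bias. The value gap is the comparator's return under that same reward. Up to the factor $1/(1-\gamma)$, this is the regret of a softmax rule in a contextual bandit with contexts drawn from $d^{\pi^\star}$.

### 4.2 Connections to the original proof

The original proof (Peng et al., 2026, Appendix F) cites one lemma and establishes six intermediate results. The table shows what takes their place.

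| Task | Original proof | This proof |
|---|---|---|
| Value gap | Performance difference lemma, cited (F.1) | Identity (4), proved in one line |
| Staleness | Bellman contraction, round-to-round advantage drift, and a window lemma for a target extended off its support (F.3–F.5) | The same identity |
| Score error | Statewise $\ell_\infty$ and $\ell_2$ bounds, Jensen's inequality, and a change of measure (F.6–F.7) | One signed measure and one Cauchy–Schwarz inequality |
| Averaging | Triangle inequality and elementary sums (F.9) | Unchanged |

Besides the averaging, we keep three ingredients from Peng et al.: the split of the error at $Z_t^A$, the observation that $Z_t^A$ is a pointwise convex combination, and the bound on the harmonic sum over the window.

## 5 Theoretical Analysis

Define the regularized gap of round $t$ and its average by
$$
g_t=J(\pi^\star)-J(\pi_t)+\frac{\lambda}{1-\gamma}\big(\varphi_{d^{\pi^\star}}(\pi_t)-\varphi_{d^{\pi^\star}}(\pi^\star)\big),\qquad
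\mathcal G_T^{\mathrm{reg}}(\pi^\star)=\frac1{T-1}\sum_{t=2}^Tg_t.
$$

**Theorem 5.1 (Fitted replay value bound).** *Suppose Assumptions 3.1 and 3.2 hold, and set*
$$C_{\mathrm{loc}}=\frac{(1+\gamma)R_{\max}C_\pi}{(1-\gamma)^2(1-2^{\zeta-1})}.$$
*For every $T\ge2$ and every stationary $\pi^\star$ with $C_{\mathrm{cov}}<\infty$,*
$$
\begin{aligned}
\mathcal G_T^{\mathrm{reg}}(\pi^\star)\le\frac1{1-\gamma}\Bigg[\,&\frac{\beta\ln|\mathcal A|\,(1+\ln T)}{T-1}+\frac{2C_{\mathrm{loc}}}{\zeta}\frac{T^\zeta}{T-1}\\
&+\sqrt{2C_{\mathrm{cov}}}\Big(\bar\epsilon_{\mathrm{fit}}+\epsilon_0+\frac{C_{\mathrm{var}}}{1-\zeta/2}\frac{T^{1-\zeta/2}}{T-1}\Big)\Bigg].
\end{aligned} \tag{3}
$$

Theorem 5.1 of Peng et al. is this statement with the larger factor $2\sqrt{C_{\mathrm{cov}}}$ in place of $\sqrt{2C_{\mathrm{cov}}}$, so it follows in full. The proof is in Appendix A.1. Their unregularized corollary carries over as well.

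**Corollary 5.2 (Unregularized value bound).** *Under the same hypotheses, with $\mathcal B_T$ the right side of (3),*
$$
\frac1{T-1}\sum_{t=2}^T\big(J(\pi^\star)-J(\pi_t)\big)\le\frac{\lambda\ln|\mathcal A|}{1-\gamma}+\mathcal B_T.
$$
*If $\zeta=2/3$ and $C_{\mathrm{cov}}$ stays bounded, the stabilizer, staleness, and finite-buffer terms total $O(T^{-1/3})$.*

## 6 Conclusion and Future Work

After one change of reward, the fitted replay value bound is a bandit estimate averaged over rounds. As in the original analysis, path stability and the replay error bounds are hypotheses. Deriving them from the windowed update remains open.

### AI use statement

This paper, including its proofs, was written by an AI system.

### Reproducibility statement

Sections 2 and 3 state all assumptions, and Appendix A contains the complete proofs. No proof relies on a cited result.

## Appendix A: Proofs and implications for the fitted actor

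### A.1 The value bound

**Proof of Theorem 5.1.** Fix $t\in\{2,\dots,T\}$. Let $V,Q,A$ be the value, action-value, and advantage functions of $\pi=\pi_t$. Write $Z=Z_{\theta_{t-1}}$, $\alpha=\alpha_{t-1}$, $d=d^{\pi^\star}$, and $e_t=\|Z-Z_t^A\|_{2,\bar\mu_t}$.

Since $A=r+\gamma PV-V$ and $V$ is bounded, the return of any policy $\sigma$ under the reward $A$ telescopes. From any initial state $s_0$,
$$
\mathbb E_\sigma\sum_{n\ge0}\gamma^n\langle\sigma,A\rangle(s_n)
=\mathbb E_\sigma\sum_{n\ge0}\gamma^n\big(r(s_n,a_n)+\gamma V(s_{n+1})-V(s_n)\big)
=V^\sigma(s_0)-V(s_0). \tag{4}
$$

*Take $\sigma=\pi_k$ with $k\in\mathcal W_t$.* At most $t^\zeta$ updates separate $\sigma$ from $\pi$, each of size at most $C_\pi/(t-t^\zeta)$. Since $t^{\zeta-1}\le2^{\zeta-1}$, their $\ell_1$ distance at every state is at most
$$\delta=\frac{C_\pi t^{\zeta-1}}{1-2^{\zeta-1}}.$$
Hence $|\langle\sigma,A\rangle|=|\langle\sigma-\pi,Q\rangle|\le\delta R_{\max}/(1-\gamma)$. By (4), $u=V^\sigma-V$ satisfies $|u|\le\delta R_{\max}/(1-\gamma)^2$. Now $A^\sigma=A+\gamma Pu-u$, and $Z_t^A$ is a pointwise convex combination of these advantages. So wherever $\bar\mu_t>0$,
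$$
|A-Z_t^A|\le\frac{(1+\gamma)\delta R_{\max}}{(1-\gamma)^2}=C_{\mathrm{loc}}t^{\zeta-1}. \tag{5}
$$

*Take $\sigma=\pi^\star$.* Define the signed measure $w(s,a)=d(s)\big(\pi^\star(a\mid s)-\pi(a\mid s)\big)$. With sums running over $(s,a)$,
$$
\sum|w|\le2,\qquad |w|\le d\le C_{\mathrm{cov}}\bar\mu_t.
$$
In particular, $w$ vanishes wherever $\bar\mu_t$ does. Averaging (4) over $s_0\sim\rho_0$ and using $\langle\pi,A\rangle=0$ gives
$$
\begin{aligned}
(1-\gamma)\big(J(\pi^\star)-J(\pi)\big)=\sum wA
&=\sum wZ+\sum w\,(A-Z_t^A)+\sum w\,(Z_t^A-Z)\\
&\le\alpha\big(\varphi_d(\pi^\star)-\varphi_d(\pi)\big)+2C_{\mathrm{loc}}t^{\zeta-1}+\sqrt{2C_{\mathrm{cov}}}\,e_t.
\end{aligned} \tag{6}
$$
The inequality holds term by term.

1. By (1), $Z(s,\cdot)$ and $\alpha\nabla\varphi(\pi(\cdot\mid s))$ differ by a constant independent of the action. The first bound is thus the tangent inequality for the convex function $\varphi$.
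2. The second bound is (5) together with $\sum|w|\le2$.
3. The third is Cauchy–Schwarz. With $f=Z_t^A-Z$, we have $(\sum wf)^2\le\sum|w|\cdot\sum|w|f^2\le2C_{\mathrm{cov}}e_t^2$.

*Sum over rounds.* Since $\alpha-\lambda=\beta/(t-1)$ and $\varphi_d(\pi^\star)-\varphi_d(\pi)\le\ln|\mathcal A|$, inequality (6) yields
$$
(1-\gamma)g_t\le\frac{\beta\ln|\mathcal A|}{t-1}+2C_{\mathrm{loc}}t^{\zeta-1}+\sqrt{2C_{\mathrm{cov}}}\,e_t. \tag{7}
$$
By the triangle inequality and Assumption 3.2,
$$\sum_{t=2}^Te_t\le(T-1)(\bar\epsilon_{\mathrm{fit}}+\epsilon_0)+C_{\mathrm{var}}\sum_{t=2}^Tt^{-\zeta/2}.$$
Sum (7), using $\sum_{t=2}^T\frac1{t-1}\le1+\ln T$ and $\sum_{t=2}^Tt^{p-1}\le T^p/p$ for $p=\zeta$ and $p=1-\zeta/2$. Dividing by $(1-\gamma)(T-1)$ gives (3). ∎

**Proof of Corollary 5.2.** The range of $\varphi$ gives $J(\pi^\star)-J(\pi_t)\le g_t+\lambda\ln|\mathcal A|/(1-\gamma)$. Average over $t$ and apply (3). For $\zeta=2/3$, both $\zeta-1$ and $-\zeta/2$ equal $-1/3$. ∎

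### A.2 Scope of the guarantee

The following two observations are not needed for the theorem.

**Coverage.** Replay only has to cover $w$. Suppose $\kappa_t^2=\sum w^2/\bar\mu_t$ is finite. Then $w$ vanishes wherever $\bar\mu_t$ does, and Cauchy–Schwarz gives $\sum|wf|\le\kappa_t\|f\|_{2,\bar\mu_t}$. So (6) and (7) hold with $\kappa_t$ in place of $\sqrt{2C_{\mathrm{cov}}}$. This is never worse, because $\kappa_t^2\le C_{\mathrm{cov}}\sum|w|\le2C_{\mathrm{cov}}$.

**Continuous actions.** The original proof uses the fact that a probability vector has $\ell_2$ norm at most one, which fails for densities. Inequality (6) does not use it. Let the policies have action densities, with $\pi\propto\exp(Z/\alpha)$. Suppose $\kappa_t$ and $e_t$ are finite and the entropies of $\pi$ and $\pi^\star$ are $d$-integrable. Then (6) holds with $\kappa_t$ by the same argument, with the tangent inequality obtained by integrating $(x-y)(1+\ln y)\le x\ln x-y\ln y$. Finiteness of $\mathcal A$ is first needed in (7), to bound the entropy difference.

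## Appendix B: Related Work

### B.1 Reward shaping and performance difference identities

Identity (4) is not new. It is potential-based shaping (Ng et al., 1999) with potential $V^{\pi_t}$, and equivalently the performance difference lemma (Kakade and Langford, 2002). Schulman et al. (2016) interpret advantage estimation as shaping by a value function, and Achiam et al. (2017) derive policy comparison bounds for an arbitrary potential. Using the identity to control a small change of policy is also standard, for example in conservative policy iteration (Kakade and Langford, 2002) and imitation learning (Ross et al., 2011). Here one instance of it, anchored at the current policy, serves both the replay window and the comparator.

### B.2 Regression reductions and coverage

Inequality (6) follows the usual reduction from contextual bandits to regression. Brandfonbrener et al. (2021, Theorem 1) give a version for the greedy rule. Second-moment coverage coefficients like $\kappa_t$ are standard in batch reinforcement learning (see Xie and Jiang, 2020).

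### B.3 Dual averaging, replay, and finite memory

POLITEX (Abbasi-Yadkori et al., 2019) plays the softmax of summed action-value estimates, and Lazic et al. (2021) study its implementation through replay. StaQ (Davey et al., 2025) keeps a fixed number of past estimates, and Gao et al. (2026) approximate the dual averaging step with a learned actor. These works analyze different updates under different assumptions. The closest work is Peng et al. (2026), to whom the algorithm, the assumptions, and the original theorem are due.
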